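\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathcal N}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ang}{\alpha_{\mathrm{ang}}}
\newcommand{\vol}{\alpha_{\mathrm{vol}}}
\newcommand{\ax}{\alpha_{\mathrm{ax}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Global Approximation Rates for Phase-Adapted Neural Networks with Restricted Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
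\maketitle

\begin{abstract}
We study approximation on all of $\R^d$ by phase-adapted shallow networks whose Gaussian windows may be translated only within a bounded set. Hu, Liu, Liu and Shen showed that this restriction destroys density for compactly supported windows, and left the Gaussian case undecided. We prove that for $d\ge2$ the Gaussian case is governed by angular momentum. A Gabor atom with position $y$ and frequency $\xi$ needs $(\frac12+o(1))\ell^2$ neurons, where $\ell$ is the smaller singular value of the matrix $(y\ \xi)$. The constant $\frac12$ is sharp when the activations are arbitrary. For Gaussian-gated ReLU networks we then find the optimal approximation exponent in Hilbert--Sobolev norms on the modulation spaces $M^p$, $0<p\le2$, for all isotropic weights and for a range of tensor weights. It is the minimum of an angular momentum exponent and a phase-space volume exponent. For $L^2$ approximation of the Feichtinger class with weight $\br{(y,\xi)}^u$ it equals $\min\{u/2,\ 1/2+u/(2d)\}$. Thus, for $u\ge d/(d-1)$, one fixed window is as good as all of its translates, up to logarithms. The lower bounds allow arbitrary coefficients. The upper bounds come from an algebraic curve along which many atoms share the same neurons.
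\end{abstract}

\section{Introduction}

The short-time Fourier transform (STFT) describes how a function is distributed in phase space, and modulation spaces measure the decay of this distribution \cite{Gr}. Since the work of Barron, decay of this kind has been converted into approximation rates for shallow networks by writing the target as an average of neurons and sampling \cite{Barron,SX}. Abdeljawad and Cordero \cite{AC} joined the two subjects by attaching a window to each neuron, and metaplectic dictionaries were studied in \cite{ACC}. Hu, Liu, Liu and Shen \cite{HLLS} incorporated the quadratic phase $\Phi$ of the special affine Fourier transform (SAFT). The resulting networks have the form
\begin{equation}\label{net}
 e^{-i\Phi(x)}\sum_{j=1}^N c_jH(\xi_j\cdot x+b_j)\,g(x-y_j).
\end{equation}

On the whole space, the role of the translations $y_j$ has remained unsettled. The global theorem \cite[Theorem 25]{AC} asserts the rate $N^{-1/2}$ with all $y_j$ in a bounded set $Y$. Hu et al.\ showed that this is false for compactly supported $g$, and they proved a one-dimensional global theorem with $Y=\R$ \cite[Proposition 3.7 and Theorem 3.8]{HLLS}. For a Gaussian window they showed that the truncated inversion formula fails, and noted that this does not decide the approximation problem. Sampling bounded neurons cannot decide it either. A network \eqref{net} with polynomially bounded coefficients is negligible outside a ball of radius $O(\sqrt{\log N})$.

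We treat the Gaussian window and the Gaussian-gated ReLU used in \cite{HLLS}, in every dimension and with free coefficients. To describe the result, let $d\ge2$, let $Y$ be bounded and nonempty, and measure the error in $L^2(\R^d)$. The worst-case error on the unit ball of the weighted Feichtinger class $M^1_m$ is then $N^{-\alpha}$, up to logarithmic factors, where
\[
\begin{array}{ll}
 \alpha=\min\bigl\{\frac u2,\ \frac12+\frac u{2d}\bigr\}
   &\text{for } m=\br{(y,\xi)}^u,\\[2mm]
 \alpha=\min\bigl\{\frac{s+t}2,\ \frac12+\frac td\bigr\}
   &\text{for } m=\br y^t\br\xi^s,\quad 0\le t\le(s-\frac12)_+ .
\end{array}
\]
In each case the second term also limits networks with all translations. The first term is the price of the restriction, and no choice of activation removes it. Its origin is geometric. In phase space, a ridge function behind a fixed Gaussian is concentrated near points whose position and frequency are parallel. Reaching a point with large angular momentum $|y\wedge\xi|$ requires cancellation between many neurons.

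Approximating the atoms of a Gabor expansion one at a time does not give these exponents. We show that $M$ atoms in a phase-space ball of radius $R$ can share about $M^{1-1/d}R^2$ neurons, although one of them may already need about $R^2$. The proof passes a real algebraic curve of low degree through the complex parameters of the atoms, and it places the neurons at real points of that curve.

Several ingredients have precedents. Reaching a complex parameter from real ones is the mechanism of superoscillation \cite{ACSST}; Gaussian-localized supershifts in a single direction are analyzed in \cite{BGS}. Divided differences of neurons are classical \cite{Pinkus}. Passing a low-degree variety through given points is the first step of the polynomial method \cite{Dvir}. Sampling with a cost attached to each atom appears in \cite{LMY}, and lower bounds by sign counting in \cite{MM}. Related lower bounds with free coefficients concern ridge approximation of Sobolev classes on a ball \cite{Maiorov} and sums of coherent states \cite{CC}. Rates on unbounded domains were obtained in \cite{AD} for a decaying weight in the error norm. We know of no earlier sharp global rate for \eqref{net} with restricted translations.

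Our contributions come in the following order. First, we prove a global $N^{-1/2}$ Sobolev estimate with a single window (Theorem~\ref{thm:mc}), which settles the question left in \cite{HLLS}. Second, we establish the angular momentum threshold with its exact constant (Theorem~\ref{thm:ang}). Third, we construct networks in which many atoms share their neurons (Proposition~\ref{prop:block}). Fourth, we prove the main result, Theorem~\ref{thm:main}, which gives the sharp exponents. Fifth, for the weights above we decide exactly when the restriction changes the exponent (Corollary~\ref{cor:all}).

\section{Preliminaries}

We write $\br x=(1+|x|^2)^{1/2}$, and the dot product on $\C^d$ is bilinear. Constants $c,C>0$ may change from line to line. They depend only on the dimension, the phase, the gate, the set $Y$ and the indices of the spaces.

\subsection{The Short-Time Fourier and Bargmann Transforms}

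Throughout, $g(x)=e^{-|x|^2/2}$. For $z=(y,\xi)\in\R^{2d}$ put
\[
 g_z(x)=e^{i\xi\cdot(x-y)}g(x-y),\qquad Vh(z)=\langle h,g_z\rangle .
\]
The inversion formula is $h=c_d\int Vh(z)g_z\,dz$. We normalize the Bargmann transform by
\[
 \mathcal B\Psi(\zeta)=\pi^{-d/2}\int_{\R^d}\Psi(x)\,g(x)\,e^{\zeta\cdot x-\zeta\cdot\zeta/4}\,dx,
 \qquad d\gamma=(2\pi)^{-d}e^{-|\zeta|^2/2}\,d\zeta\quad\text{on }\C^d .
\]
It maps $L^2(\R^d)$ onto the entire functions in $L^2(\gamma)$, and \cite[Section 3.4]{Gr}
\begin{equation}\label{barg}
 \mathcal Bg=1,\qquad \|\Psi\|_2=\|g\|_2\|\mathcal B\Psi\|_{L^2(\gamma)},\qquad
 |V\Psi(z)|=\pi^{d/2}|\mathcal B\Psi(y-i\xi)|e^{-|z|^2/4}.
\end{equation}

\subsection{Function Spaces}

Fix a real polynomial $\Phi$ of degree at most two, with quadratic part $\Phi_2$. For a polynomially moderate weight $m$, the space $M^p_{m,\Phi}$ is defined by
\[
 \|f\|_{M^p_{m,\Phi}}=\|m\,V(e^{i\Phi}f)\|_{L^p(\R^{2d})}<\infty .
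\]
For $d=1$ this is the modulation space of the short-time SAFT in \cite{HLLS}, up to a rescaling of the frequency. For an integer $n\ge0$ and $2\le r<\infty$, define a Banach space $X$ and a weight $w$ by
\[
 \|h\|_X=\|e^{-i\Phi}h\|_{W^{n,r}(\R^d)},\qquad w(z)=\br{\xi-\nabla\Phi(y)} .
\]
Thus $w\le C\br y\br\xi$, and $w\asymp\br\xi$ when $\Phi$ is affine. The identity
\begin{equation}\label{shear}
 e^{-i\Phi(y+x)}e^{i\xi\cdot x}=e^{-i\Phi(y)}\,e^{i(\xi-\nabla\Phi(y))\cdot x}\,e^{-i\Phi_2(x)}
\end{equation}
gives $\|g_z\|_X\le Cw(z)^n$.

The atoms $g_z$, $z\in\Z^{2d}$, form a frame with a Schwartz dual window. Every $h$ with $mVh\in L^p$ therefore has an expansion
\begin{equation}\label{gabor}
 h=\sum_{z\in\Z^{2d}}c_zg_z,\qquad \|(m(z)c_z)\|_{\ell^p}\le C\|mVh\|_{L^p};
\end{equation}
see \cite[Chapters 12 and 13]{Gr}, and \cite{GS} for $p<1$. The shifts of a Schwartz function along a lattice form a Bessel sequence. Together with \eqref{shear}, this gives
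\begin{equation}\label{bessel}
 \Bigl\|\sum c_zg_z\Bigr\|_X\le C\|(w(z)^nc_z)\|_{\ell^2}\qquad(r=2).
\end{equation}

\subsection{Dictionaries with Restricted Translations}

Fix an integer $\nu\ge\max\{n,1\}$ and put
\[
 H(\tau)=\tau_+^\nu e^{-\tau^2/2},\qquad G(\tau)=\tau^\nu e^{-\tau^2/2}=H(\tau)+(-1)^\nu H(-\tau).
\]
The case $\nu=1$ is the gate in the experiments of \cite{HLLS}. Let $\Sigma_N(Y)$ consist of all sums
\[
 \sum_{j=1}^Nc_jH(\xi_j\cdot x+b_j)g(x-y_j),\qquad c_j\in\C,\quad \xi_j\in\R^d,\quad b_j\in\R,\quad y_j\in Y,
\]
and let
\[
 E_N(f;Y)=\inf_{v\in\Sigma_N(Y)}\|f-e^{-i\Phi}v\|_{W^{n,r}(\R^d)}=\dist_X\bigl(e^{i\Phi}f,\Sigma_N(Y)\bigr).
\]
Unless we write $Y=\R^d$, the set $Y$ is bounded and nonempty. After a translation we may assume $0\in Y$, and we put $\rho=\sup_{y\in Y}|y|$. Our constructions use only the window at $0$. Let $\N_N$ be the closure of $\Sigma_N(\{0\})$ in $X$, so that $\N_N+\N_{N'}\subset\N_{N+N'}$.

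\begin{lemma}\label{lem:clos}
Let $a,\xi\in\R^d$ and $b\in\R$. Then
\begin{enumerate}
\item[(i)] $g(x-a)\in\N_1$;
\item[(ii)] $G(\xi\cdot x+b)g(x)\in\N_2$;
\item[(iii)] $Q(\xi\cdot x)g(x-a)\in\N_k$ for every polynomial $Q$ of degree less than $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $b\to+\infty$,
\[
 \frac{H(b-a\cdot x/b)}{H(b)}=(1-a\cdot x/b^2)_+^\nu\, e^{a\cdot x-(a\cdot x)^2/(2b^2)}\longrightarrow e^{a\cdot x}.
\]
The derivatives through order $n$ also converge, and they are dominated by $C_ae^{C_a|x|}$. Multiplication by $g$ gives (i). Part (ii) follows from the formula for $G$. For (iii), take divided differences of $\tau\mapsto e^{\tau\xi\cdot x}g(x-a)$ at $k$ real nodes tending to zero, and use (i).
\end{proof}

\subsection{Sampling and Two Facts about Polynomials}

We use three known results.

\smallskip\noindent\textbf{Type 2} \cite[Section 2]{SX}. Independent $X$-valued random variables satisfy
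$\mathbb E\|\sum(Z_j-\mathbb EZ_j)\|_X^2\le C\sum\mathbb E\|Z_j\|_X^2$.

\smallskip\noindent\textbf{The Remez inequality} \cite{BG}. If $K\subset\R^J$ is a convex body, $E\subset K$ has positive measure, and $P$ is a real polynomial of degree at most $D$, then $\sup_K|P|\le(4J|K|/|E|)^D\sup_E|P|$. Taking real parts after a rotation extends this to complex $P$.

\smallskip\noindent\textbf{Warren's bound} \cite{Warren,GJ}. A list of $P$ real polynomials of degree at most $D$ in $J\le P$ variables takes at most $(8eDP/J)^J$ sign patterns in $\{-1,0,1\}^P$.

\section{Convergence Rates with Restricted Translations}

\subsection{Global Approximation with One Window}

In this subsection $d\ge1$.

\begin{lemma}\label{lem:one}
There is $C_0\ge1$ such that, for $k\ge C_0\br\xi^2$, the function
\[
 g_z^k(x)=g(x-y)\sum_{j<k}\frac{(i\xi\cdot(x-y))^j}{j!}
\]
belongs to $\N_k$ and satisfies $\|g_z-g_z^k\|_X\le C2^{-k}w(z)^n$.
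\end{lemma}

\begin{proof}
Membership follows from Lemma~\ref{lem:clos}(iii). For $l\le n$, the $l$th derivative of the Taylor remainder of $e^{i\tau}$ is at most $|\tau|^j/j!$, where $j=k-l$. If $C_0$ is large, then
\[
 \sup_x\frac{|\xi\cdot x|^j}{j!}e^{-|x|^2/4}\le\Bigl(\frac{2e|\xi|^2}{j}\Bigr)^{j/2}\le4^{-j}.
\]
Leibniz's rule bounds the error by $C\br{\nabla\Phi(y)}^n\br\xi^n4^{-k}$. Now use $\br{\nabla\Phi(y)}\le2w(z)\br\xi$ and $\br\xi^2\le k$.
\end{proof}

\begin{theorem}[Global approximation with one window]\label{thm:mc}
Let $2\le r<\infty$, $0\le s\le1$ and $m=w^n\br\xi^s$. Then
\[
 E_N(f;Y)\le CN^{-s/2}\|f\|_{M^1_{m,\Phi}} .
\]
In particular, for $\Phi=0$ the global rate $N^{-1/2}$ holds on $M^1_{1\otimes\br\xi^{n+1}}$.
\end{theorem}

\begin{proof}
Let $h=e^{i\Phi}f\neq0$ and $k_l=2^l\lceil C_0\br\xi^2\rceil$. Put $B_{z,0}=g_z^{k_0}$ and $B_{z,l}=g_z^{k_l}-g_z^{k_{l-1}}$ for $l\ge1$. Then $B_{z,l}\in\N_{k_l}$, $\|B_{z,l}\|_X\le C2^{-l}w(z)^n$, and $\sum_lB_{z,l}=g_z$.

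Suppose first that $s=1$. Write $\omega=(z,l)$, $k(\omega)=k_l$ and $B(\omega)=c_dVh(z)B_{z,l}$. By STFT inversion, $h=\int B\,d\omega$ in $X$, and
\[
 J:=\int\|B\|_X\sqrt k\,d\omega\le C\|f\|_{M^1_{m,\Phi}} .
\]
The function $\pi=N\|B\|_X/(4J\sqrt k)$ has integral at most $N/4$. Draw $\omega$ from the subprobability density $\pi/N$ and put $Z=B(\omega)/\pi(\omega)$. With the remaining probability put $Z=0$.

The sum $v$ of $N$ independent copies of $Z$ has mean $h$. Its expected width is at most $\int k\pi=N/4$, and type 2 gives
\[
 \mathbb E\|v-h\|_X^2\le C\int\|B\|_X^2/\pi\;d\omega=4CJ^2/N .
\]
By Markov's inequality, some realization lies in $\N_N$ and has error at most $CJN^{-1/2}$.

For $s<1$, discard the region $\br\xi>\sqrt N$ in the inversion formula. This costs $CN^{-s/2}\|f\|_{M^1_{m,\Phi}}$, and the remaining part has $J\le CN^{(1-s)/2}\|f\|_{M^1_{m,\Phi}}$.
\end{proof}

\subsection{The Angular Momentum Obstruction}

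From now on $d\ge2$. Let $\mathcal R_N(Y)$ consist of all sums $\sum_{j\le N}h_j(\theta_j\cdot x)g(x-y_j)$ with $|\theta_j|=1$ and $y_j\in Y$. The profiles $h_j$ are arbitrary measurable functions for which each term lies in $L^2$. This class contains $\Sigma_N(Y)$. Define
\[
 \ell(z)=\min_{|\theta|=1}|P_{\theta^\perp}(y+i\xi)|,\qquad
 e_N(z)=\frac{\dist_{L^2}(g_z,\mathcal R_N(Y))}{\|g\|_2},
\]
where $\theta$ is real and $P_{\theta^\perp}$ is the orthogonal projection. The number $\ell(z)$ is the smaller singular value of the matrix $(y\ \xi)$, so $\ell(z)\asymp|y\wedge\xi|/|z|$.

\begin{theorem}[Angular momentum threshold]\label{thm:ang}
Let $\ell=\ell(z)>\rho$.
\begin{enumerate}
\item[(a)] If $\Pi$ is a Poisson variable of mean $\ell^2/2$, then
\[
 1-\frac{2N}{(\ell-\rho)^2}\le e_N(z)^2\le\mathbb P\{\Pi\ge N\}.
\]
\item[(b)] Fix $0<\varepsilon<1$ and let $\ell\to\infty$. Then $e_N(z)\to1$ if $N\le(1-\varepsilon)\ell^2/2$, and $e_N(z)\to0$ if $N\ge(1+\varepsilon)\ell^2/2$.
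\item[(c)] If $y\perp\xi$ and $|y|\ge|\xi|$, then $\ell=|\xi|$, and (a) and (b) also hold with $\Sigma_N(Y)$ in place of $\mathcal R_N(Y)$.
\item[(d)] If $N\le(\ell-\rho)^2/4$, then $\|g_z-v\|_X\ge c\,w(z)^n$ for every $v\in\mathcal R_N(Y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The upper bound.} By the singular value decomposition, there are orthonormal coordinates in which $g_z$ is a multiple of $g(x)e^{ax_1+bx_2}$, with $a,b\in\C$ and $|a|\ge|b|=\ell$. The one-dimensional Bargmann transform of $e^{bx_2-x_2^2/2}$ is a multiple of $e^{b\zeta/2}$. Its normalized mass in degree $j$ is $\mathbb P\{\Pi=j\}$. Truncation below degree $N$ therefore gives a function $g(x)e^{ax_1}Q(x_2)$, $\deg Q<N$, with squared relative error $\mathbb P\{\Pi\ge N\}$. This function is a limit of combinations of $g(x)e^{a(x_1+\tau x_2)}$ at $N$ real values of $\tau$.

This proves the upper bound in (a), and Chebyshev's inequality gives the second half of (b). In the situation of (c), $a=|y|$ is real, and Lemma~\ref{lem:clos}(i) applies to each term.

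\emph{A test function.} Fix $v\in\mathcal R_N(Y)$ and apply the unitary map $h\mapsto e^{-i\xi\cdot x}h(y+x)$. The target becomes $g$. The $j$th neuron becomes
\[
 \tilde h_j(\theta_j\cdot x)\,g(x)\,e^{\zeta_j\cdot x},\qquad \zeta_j=y_j-y-i\xi .
\]
Put $\eta_j=P_{\theta_j^\perp}\zeta_j$, so that $|\eta_j|\ge\ell-\rho$, and define
\[
 l_j(\zeta)=\frac{\zeta\cdot\overline{\eta_j}}{|\eta_j|^2},\qquad
 F(\zeta)=\prod_{j=1}^N(1-l_j(\zeta))\,e^{l_j(\zeta)} .
\]
Then $F(0)=1$, and $F$ vanishes on each complex line $\zeta_j+\C\theta_j$.

Suppose that $\Psi\in L^2$ and that $\mathcal B\Psi$ vanishes on these lines. Then $\int\Psi g\,e^{\zeta_j\cdot x}e^{i\tau\theta_j\cdot x}dx=0$ for all real $\tau$. Hence the integrals of $\Psi g\,e^{\zeta_j\cdot x}$ over almost all hyperplanes $\theta_j\cdot x=\mathrm{const}$ vanish. By Fubini's theorem, the integral of $\Psi$ against each transformed neuron is zero.

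Since $|1-l|^2=1-2\re l+|l|^2\le e^{-2\re l+|l|^2}$, we have
\begin{equation}\label{Fbound}
 |F(\zeta)|^2\le\exp\sum_j|l_j(\zeta)|^2\le\exp\frac{N|\zeta|^2}{(\ell-\rho)^2}.
\end{equation}
The Hermitian form $\sum|l_j|^2$ has a matrix $A\ge0$ of trace at most $N/(\ell-\rho)^2$. If $2\operatorname{tr}A<1$, then
\[
 \|F\|_{L^2(\gamma)}^2\le\det(I-2A)^{-1}\le(1-2\operatorname{tr}A)^{-1}.
\]
Take $\Psi=\mathcal B^{-1}F$. Since $\int\Psi g=\|g\|_2^2$, the Cauchy--Schwarz inequality and \eqref{barg} give the lower bound in (a).

\emph{The first half of (b).} Consider any sequence of targets and networks with $\ell\to\infty$ and $N\le(1-\varepsilon)\ell^2/2$. Along a subsequence, $\frac12\sum l_j^2$ converges to a quadratic form $q$. Since $\sum|l_j|^3\to0$ locally uniformly, $F\to e^{-q}$ pointwise. By \eqref{Fbound} and dominated convergence, $PF\to Pe^{-q}$ in $L^2(\gamma)$ for every finite sum $P$ of exponentials of affine functions.

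A time--frequency shift acts on Bargmann transforms by a translation followed by multiplication by such an exponential. The functions $Pe^{-q}$ therefore include the span of all shifts of one nonzero function, and this span is dense. Given $\delta>0$, choose $P$ with $\|Pe^{-q}-1\|_{L^2(\gamma)}<\delta$. Far along the subsequence, $\Psi=\mathcal B^{-1}(PF)$ annihilates the network and satisfies $\|\Psi-g\|_2\le2\delta\|g\|_2$. The relative error is then at least $(1-2\delta)/(1+2\delta)$. This completes (b) and (c).

\emph{Part (d).} By \eqref{Fbound} and \eqref{barg}, $\Psi=\mathcal B^{-1}F$ satisfies $|V\Psi|\le Ce^{-|\cdot|^2/8}$. It therefore lies in a fixed bounded subset of $\mathscr S(\R^d)$. The functional
\[
 \Lambda(h)=\int h(y+x)\,e^{-i\xi\cdot x}\,\Psi(x)\,dx
\]
satisfies $\Lambda(g_z-v)=\|g\|_2^2$. Use \eqref{shear}, and, if $w(z)\ge2$, integrate by parts $n$ times in the coordinate where $\xi-\nabla\Phi(y)$ is largest. This gives $|\Lambda(h)|\le Cw(z)^{-n}\|h\|_X$.
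\end{proof}

Taking $y=Re_1$ and $\xi=Re_2$ with $R=2\sqrt N+\rho$ in (d) shows that Theorem~\ref{thm:mc} is sharp for $d\ge2$, for every $r$ and $s$ in its range.

\subsection{Simultaneous Approximation of Many Atoms}

The next lemma recovers a holomorphic function at $M$ complex points from its values at a common set of real points. Let $\mathbb D^d$ be the closed unit polydisc.

\begin{lemma}[Real nodes on a curve]\label{lem:curve}
Let $\zeta^1,\dots,\zeta^M\in\mathbb D^d$, let $k\ge1$ be an integer, and let $0<\delta\le\frac12$. There are points $\omega^j\in\zeta^j+\delta\mathbb D^d$, a set $\mathcal T\subset[-1,1]^d$ with
\[
 \#\mathcal T\le Ck\,\min\{M,k^d\}^{1-1/d}\log^{d-1}(M/\delta),
\]
and numbers $a_{j,\tau}\in\C$ with the following property. Every function $F$ that is holomorphic near $12\mathbb D^d$, with values in a Banach space, satisfies
\[
 \Bigl\|F(\omega^j)-\sum_{\tau\in\mathcal T}a_{j,\tau}F(\tau)\Bigr\|\le C2^{-k}\sup_{12\mathbb D^d}\|F\|\qquad(1\le j\le M).
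\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem we may assume that $F$ is scalar. We use the submultiplicative norm $\|\sum F_\alpha\zeta^\alpha\|_*=\sum|F_\alpha|6^{|\alpha|}$. It dominates the values of $F$ on $6\mathbb D^d$, and Cauchy's estimates give $\|F\|_*\le2^d\sup_{12\mathbb D^d}|F|$. It suffices to treat polynomials $F$, with $\|F\|_*$ on the right.

\emph{Step 1: interpolation after a small perturbation.} Let $D=\lceil d(2M)^{1/d}\rceil$. The polynomials of degree at most $D$ form a space of dimension greater than $2M$. Choose the $\omega^j$ independently and uniformly in $\zeta^j+\delta\mathbb D^d$.

Fix $j$ and condition on the other points. There is a polynomial $p_j$ of degree at most $D$ that vanishes at $\omega^l$ and $\overline{\omega^l}$ for all $l\ne j$ and has supremum one on $\zeta^j+\delta\mathbb D^d$. Cauchy's estimates give $\|p_j\|_*\le(C/\delta)^D$. By the Remez inequality,
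\[
 |p_j(\omega^j)|\ge(c/M)^D\qquad\text{and}\qquad|\im\omega^j_d|\ge c\delta/M
\]
with conditional probability at least $1-1/(2M)$. We can therefore fix points and polynomials for which these inequalities hold for every $j$. The polynomial
\[
 \varphi_j(\zeta)=\frac{p_j(\zeta)}{p_j(\omega^j)}\cdot\frac{\zeta_d-\overline{\omega^j_d}}{\omega^j_d-\overline{\omega^j_d}}
\]
equals one at $\omega^j$. It vanishes at the other $\omega^l$ and at all conjugate points, and $\|\varphi_j\|_*\le(CM/\delta)^{D+1}$.

\emph{Step 2: the curve.} Let $L=\lceil C_1D\log(M/\delta)\rceil$, with $C_1$ large. Choose a monic univariate polynomial $p$ of degree $L$ with simple real roots in $(-1,1)$. Take the roots so close to zero that $\|p(\zeta_1)-\zeta_1^L\|_*\le6^L/2$ and $|p|\le3^L$ on the disc of radius two. For $i<d$ put
\[
 Q_i=\sum_j\bigl(b_{ij}\varphi_j+\overline{b_{ij}}\,\overline\varphi_j\bigr),\qquad
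 b_{ij}=\frac{p(\omega^j_i)}{\omega^j_d},\qquad
 P_i=p(\zeta_i)-\zeta_dQ_i ,
\]
where $\overline\varphi_j$ has the conjugate coefficients. Each $P_i$ has real coefficients and vanishes at every $\omega^j$. By the choice of $L$, we have $\deg(\zeta_dQ_i)<L$ and
\[
 \|\zeta_dQ_i\|_*\le3^L(CM/\delta)^{D+3}\le6^L/2 .
\]
Consequently
\begin{equation}\label{red}
 P_i=\zeta_i^L-W_i,\qquad\deg W_i<L,\qquad\|W_i\|_*\le\|\zeta_i^L\|_* .
\end{equation}

At $\zeta_d=0$, the system $P_1=\dots=P_{d-1}=0$ has $L^{d-1}$ nondegenerate real solutions. By the implicit function theorem they persist for small real $\zeta_d$. Choose a monic $q$ of degree $k$ with simple real roots in this small range. Take the roots so close to zero that $\|q(\zeta_d)-\zeta_d^k\|_*\le6^k/2$ and $|q|\le3^k$ on the disc of radius two. Let $\mathcal T$ consist of the $kL^{d-1}$ real points of the curve obtained over the roots of $q$.

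\emph{Step 3: division.} In $F$, repeatedly replace a factor $\zeta_i^L$ by $W_i$. By \eqref{red}, the process terminates and never increases the norm. It gives $\widetilde F\equiv F$ modulo $(P_1,\dots,P_{d-1})$, of degree less than $L$ in each of $\zeta_1,\dots,\zeta_{d-1}$.

Next write $\widetilde F=q(\zeta_d)U+F^\flat$, with $F^\flat$ of degree less than $k$ in $\zeta_d$. Each replacement of $\zeta_d^k$ by $\zeta_d^k-q$ at least halves the norm of the part being divided. Hence $\|U\|_*\le2\cdot6^{-k}\|F\|_*$, and
\[
 |F(\omega^j)-F^\flat(\omega^j)|=|q(\omega^j_d)U(\omega^j)|\le2\cdot2^{-k}\|F\|_* .
\]

The polynomial $F^\flat$ agrees with $F$ on $\mathcal T$ and lies in a fixed space of dimension $kL^{d-1}=\#\mathcal T$. Since polynomials take arbitrary values on $\mathcal T$, restriction from this space to $\C^{\mathcal T}$ is onto, and hence bijective. Thus $F^\flat(\omega^j)$ is a fixed linear combination of the values $F(\tau)$.

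This proves the lemma for $M\le k^d$. If $M>k^d$, take $\omega^j=\zeta^j$, let $\mathcal T$ be the product of $d$ copies of the root set of $q$, and divide successively by $q(\zeta_1),\dots,q(\zeta_d)$.
\end{proof}

For $S,R\in\{1,2,4,\dots\}$, define the block
\[
 \Lambda_{S,R}=\{z\in\Z^{2d}:\ S/2<\br y\le S,\ \ R/2<\br\xi\le R\}
\]
and the cost
\[
 \Gamma(S,R,M)=
 \begin{cases}
 \min\{MR^2,\ M^{1-1/d}SR\},&S\ge R,\\[1mm]
 \min\{MSR,\ M^{1-1/d}S^{1/d}R^{2-1/d},\ (SR)^d\},&S<R .
 \end{cases}
\]

\begin{proposition}\label{prop:block}
Let $z_1,\dots,z_M$ be distinct points of $\Lambda_{S,R}$, and let $\Theta\ge S+R+2$. There is a linear space $\mathcal V\subset\N_N$ such that
\[
 N\le C(\log\Theta)^C\,\Gamma(S,R,M),\qquad\dist_X(g_{z_j},\mathcal V)\le C/\Theta\quad(1\le j\le M).
\]
\end{proposition}

\begin{proof}
We may assume that $\Theta$ is large, and we write $\lesssim$ for inequality up to a factor $C(\log\Theta)^C$. Fix a large constant $K$, depending on $d$ and $\nu$. In the estimates below, derivatives in $x$, including those of $e^{-i\Phi}$, produce only polynomial factors in $x$ and $\Theta$. The pointwise Gaussian bounds therefore give bounds in $X$, at the cost of a factor $\Theta^C$.

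\emph{Case 1: $R\le KS$.} Cover the positions by $C(S/R)^d$ cubes of side $R$. Consider a cube with center $a$ that contains the positions of $M_a$ of the points, and put
\[
 F(\zeta)=g(x-a)\,e^{2R\zeta\cdot(x-a)} .
\]
For real $\zeta$, this function lies in $\N_1$. For $2R\zeta=y-a+i\xi$, it is $g_z$ times a scalar of modulus at least one. The parameters of our points lie in $\mathbb D^d$, and $\|F\|_X\le\Theta^Ce^{CR^2}$ on $12\mathbb D^d$. Moreover, $z\mapsto g_z\in X$ has Lipschitz constant at most $\Theta^C$ on the relevant region.

Apply Lemma~\ref{lem:curve} with $\delta=\Theta^{-C}$ and $k=\lceil C(R^2+\log\Theta)\rceil$. This gives the required accuracy. By H\"older's inequality, the total width is
\[
 \lesssim R^2\sum_aM_a^{1-1/d}\lesssim\min\{MR^2,\ M^{1-1/d}SR\}.
\]
For $S<R\le KS$ this is comparable to $\Gamma$, because $M\le C(SR)^d$.

\emph{Case 2: $R>KS$.} Put $\lambda=R/(KS)$ and $B=\log\Theta$. Cover the unit sphere by $C\lambda^{d-1}$ caps of radius $S/R$, and assign each point to a cap containing $\xi/|\xi|$. Rotate the center of a given cap to $e_d$, and write $x=(x',x_d)$. For a point $z$ of this cap, let
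\[
 \zeta=y+i\xi,\qquad\eta=\lambda\zeta'/\zeta_d,\qquad\mu=\zeta_d/\lambda,\qquad\phi(x)=\lambda x_d+\eta\cdot x' .
\]
Since $|\zeta'|\le2S$ and $R/4\le|\zeta_d|\le2R$, we have
\[
 |\eta|\le8/K,\qquad KS/4\le|\mu|\le2KS,\qquad\zeta\cdot x=\mu\phi(x).
\]
Thus $g_z/g$ is a ridge function with a complex direction.

We cut it into pieces of width $1/\lambda$. With $v=\phi(x-y)$ and $b\in\R$, put
\[
 \psi_b(x)=g_z(x)\,(v-b-\mu)^\nu e^{-(v-b)^2/2}.
\]
Completing the square gives
\begin{equation}\label{piece}
 \psi_b(x)=\kappa\,g(x)\,G(\lambda x_d+\eta\cdot x'-\vartheta),\qquad
 \vartheta=\phi(y)+b+\mu,\qquad\kappa=e^{|y|^2/2+\mu b+\mu^2/2}.
\end{equation}
A contour shift gives $\int\psi_b\,db=I_\mu g_z$, where $I_\mu=\int(\tau-\mu)^\nu e^{-\tau^2/2}d\tau$. This is a polynomial of degree $\nu$ in $\mu$, so $|I_\mu|\ge1$ when $K$ is large.

We claim that
\begin{equation}\label{disc}
 \Bigl\|I_\mu g_z-\frac1B\sum_{b\in B^{-1}\Z,\ |b|\le\lambda B}\psi_b\Bigr\|_X\le\Theta^Ce^{-cB^2}\le C/\Theta .
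\end{equation}
Note that $|\im v|\le|x-y|/4$ and $|\re v|\le2\lambda|x-y|$. Apply Poisson summation to the full sum. Up to polynomial factors, its $l$th nonzero mode is bounded by
\[
 g(x-y)\,e^{-2\pi^2l^2B^2+2\pi|l|B|\im v|}\le g(x-y)\,e^{|\im v|^2}e^{-\pi^2l^2B^2}.
\]
For the terms with $|b|>\lambda B$, distinguish whether or not $|x-y|\ge|b|/(4\lambda)$. This gives
\[
 g(x-y)^{1/2}e^{-(\re v-b)^2/2}\le e^{-cb^2/\lambda^2}.
\]
These two bounds prove \eqref{disc}.

It remains to approximate the $O(M\lambda B^2)$ pieces. Their parameters satisfy $|\im\vartheta|\le CS$ and $|\re\vartheta|\le C\lambda(S+B)$. Since $\re\mu=y_d/\lambda$, we also have $|\kappa|\le e^{C(S^2+B^2)}$. Group the pieces by their cap and by an interval of length $S$ containing $\re\vartheta$. There are $O(\lambda^dB)$ groups. For a group whose interval has center $\vartheta_0$, put
\[
 F(\omega)=g(x)\,G\bigl(\lambda x_d+\tfrac8K\,\omega'\cdot x'-\vartheta_0-C_2S\omega_d\bigr).
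\]
If $C_2$ is large, each piece in the group is $\kappa F(\omega)$ with $\omega\in\mathbb D^d$. For real $\omega$, we have $F(\omega)\in\N_2$. On $12\mathbb D^d$, the imaginary part of the argument of $G$ is at most $|x|/4+CS$, so $\|F\|_X\le\Theta^Ce^{CS^2}$ there.

We must also control the perturbation in Lemma~\ref{lem:curve}. By its definition, each piece is bounded by $\Theta^C\br{x-y}^\nu e^{-15|x-y|^2/32}$. The argument of $G$ in \eqref{piece}, and its gradient in $\omega$, are at most $\Theta^C\br{x-y}$. Hence moving $\omega$ by at most $\Theta^{-C_3}$, with $C_3$ large, changes the Gaussian factor by at most $e^{\br{x-y}^2/8}$. Therefore $\|\kappa F\|_X\le\Theta^C$ on this small neighborhood. By Cauchy's estimate, $\kappa F$ has Lipschitz constant at most $\Theta^C$ on a smaller one.

Now apply Lemma~\ref{lem:curve} to each group, with $\delta=\Theta^{-C}$ and $k=\lceil C(S^2+B^2)\rceil$. With large enough constants, the errors in all pieces sum to at most $C/\Theta$. By H\"older's inequality, the total width is
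\[
 \lesssim S^2\min\{M\lambda,\ (M\lambda)^{1-1/d}\lambda,\ \lambda^dS^{2d-2}\}\asymp\Gamma(S,R,M).\qedhere
\]
\end{proof}

\subsection{Sharp Rates on Weighted Modulation Spaces}

Let $r=2$, $0<p\le2$ and $s,t,u\ge0$, and put
\[
 \beta=\frac1p-\frac12,\qquad m(z)=\br y^t\br\xi^s\br z^u,\qquad m_{S,R}=S^tR^s\max\{S,R\}^u .
\]
We study the worst-case error
\[
 \mathcal E_N(Y)=\sup\bigl\{E_N(f;Y):\ \|f\|_{M^p_{mw^n,\Phi}}\le1\bigr\}.
\]
The factor $w^n$ accounts for the derivatives in the error norm. We begin with a lower bound that holds even with all translations.

\begin{proposition}\label{prop:count}
There is $C_4$ such that, for $N\ge2$ and positive integers $S,R$ with $(SR)^d\ge C_4N\log N$,
\[
 \mathcal E_N(\R^d)\ge c\,m_{S,R}^{-1}(SR)^{-d\beta}.
\]
\end{proposition}

\begin{proof}
Order the coordinates so that the constant $\chi=|\nabla\partial_1\Phi|$ is maximal, and put $T=R+\chi S$. Choose a cube $Q\subset\{|x|\le CS\}$, with integer vertices and side $S$, on which $|\partial_1\Phi|\ge\chi S$. Divide it into $P=(SR)^d$ cubes $(j+[0,1]^d)/R$, $j\in\Z^d$. Fix $\psi\in C_c^\infty((0,1)^d)$ equal to $e^{x_1}$ on $Q_0=[\frac13,\frac23]^d$, and put
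\[
 f_j(x)=e^{-i\Phi(x)}\psi(Rx-j),\qquad f_\varepsilon=\sum_j\varepsilon_jf_j,\qquad\varepsilon_j=\pm1 .
\]

The function $h=e^{i\Phi}f_\varepsilon$ is supported in $Q$, and its derivatives of order $l$ are bounded by $C_lR^l$. Hence $\|\br{y/S}^l\br{\xi/R}^lVh\|_2\le C_lS^{d/2}$ for every $l$. Since $w\le CT\br{y/S}\br{\xi/R}$, H\"older's inequality gives
\begin{equation}\label{normf}
 \|f_\varepsilon\|_{M^p_{mw^n,\Phi}}\le C\,m_{S,R}\,T^n(SR)^{d\beta}S^{d/2}.
\end{equation}

Fix $\tau\in Q_0$, and let $x^j=(j+\tau)/R$. At $x^j$ we have
\[
 \partial_1^nf_j=f_j\cdot\bigl(A^n+O(\chi|A|^{n-2})\bigr),\qquad A=R-i\partial_1\Phi,\qquad|A|\ge T/2 .
\]
If $\chi>0$, then $T$ is large when $C_4$ is large. In all cases, $|\partial_1^nf_j(x^j)|\ge cT^n$.

For $v\in\Sigma_N(\R^d)$, consider the signs of the $P$ numbers
\begin{equation}\label{signs}
 \re\bigl(\overline{\partial_1^nf_j(x^j)}\ \partial_1^n(e^{-i\Phi}v)(x^j)\bigr).
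\end{equation}
On a kink, assign the value zero to the derivatives of the corresponding neuron. The sets of active neurons at the points $x^j$ can be chosen in at most $(CP)^{(d+1)N}$ ways.

Fix one such choice. Up to a known factor, the contribution of an active neuron is a polynomial of bounded degree in its parameters, times $e^{q(j)}$. Here $q$ is a real quadratic polynomial depending on the neuron. Shift the index so that $0\le j_i<SR$. Then $e^{q(j)}$ is a monomial of degree at most $C(SR)^2$ in the exponentials of the coefficients of $q$. We treat these exponentials as additional variables. The numbers \eqref{signs} become real polynomials of degree at most $C(SR)^2$ in $CN$ variables. By Warren's bound, the total number of sign patterns is at most $e^{CN\log P}$.

A random $\varepsilon$ agrees with a given pattern in more than $3P/4$ places with probability at most $e^{-P/8}$. If $C_4$ is large, the union bound over all patterns is at most $\frac12$. By Fubini's theorem, there is one $\varepsilon$ with the following property: for at least half of the $\tau\in Q_0$, every network disagrees with $\varepsilon$ in at least $P/4$ places. For measurability, it suffices to use the dense family of networks with rational parameters.

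At each disagreement, $|\partial_1^n(f_\varepsilon-e^{-i\Phi}v)(x^j)|\ge cT^n$. Integration in $\tau$ gives $E_N(f_\varepsilon;\R^d)\ge cT^nS^{d/2}$. Divide by \eqref{normf}.
\end{proof}

Define the angular momentum, volume and frequency-axis exponents by
\begin{gather*}
 \ang=\frac{s+t+u}2,\qquad
 \vol=\beta+\frac1d\min\Bigl\{t+u,\ s+u,\ \frac{s+t+u}2\Bigr\},\\
 \ax=\min\Bigl\{s+u,\ \beta+\frac{s+u-\beta}d\Bigr\}.
\end{gather*}

\begin{theorem}[Sharp rates with restricted translations]\label{thm:main}
Let $d\ge2$, and let $Y$ be bounded and nonempty. For $N\ge2$,
\[
 c\max\bigl\{N^{-\ang},\ (N\log N)^{-\vol}\bigr\}\le\mathcal E_N(Y)\le C(\log N)^CN^{-\min\{\ang,\vol,\ax\}} .
\]
If $t\le(s-\beta)_+$, or if $p=2$, then $\ax\ge\min\{\ang,\vol\}$. In these cases, which include every weight with $t=0$,
\[
 \lim_{N\to\infty}\frac{-\log\mathcal E_N(Y)}{\log N}=\min\{\ang,\vol\}.
\]
\end{theorem}

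\begin{proof}
\emph{Lower bounds.} Apply Theorem~\ref{thm:ang}(d) to $z=(Re_1,Re_2)$, with $R=2\sqrt N+\rho$. The function $e^{-i\Phi}g_z$ has modulation norm comparable to $m(z)w(z)^n$, and this gives $cN^{-\ang}$. Proposition~\ref{prop:count}, with $R=1$, with $S=1$ and with $S=R$, gives the three terms in $\vol$.

\emph{A cost inequality.} Put $a=\min\{\ang,\vol,\ax\}$. We claim that
\begin{equation}\label{lp}
 \Gamma(S,R,M)^a\le m_{S,R}M^\beta\qquad\text{for }S,R\ge1,\quad1\le M\le(SR)^d .
\end{equation}
For $S\ge R$, the formula for $\Gamma$ changes at $M=(S/R)^d$. For $S<R$, it changes at $M=(R/S)^{d-1}$ and at $M=(R/S)^{d-1}S^{2d}$. In logarithmic coordinates, \eqref{lp} is linear on each of the resulting convex cones. It suffices to check their generating rays, which are the following, with $\varrho\ge1$:
\[
\begin{array}{c|c|l}
 (S,R,M)&\Gamma&\text{condition}\\\hline
 (\varrho,1,1)&1&0\le t+u\\
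 (\varrho,1,\varrho^d)&\varrho^d&a\le\beta+(t+u)/d\\
 (\varrho,\varrho,1)&\varrho^2&a\le(s+t+u)/2\\
 (\varrho,\varrho,\varrho^{2d})&\varrho^{2d}&a\le\beta+(s+t+u)/(2d)\\
 (1,\varrho,1)&\varrho&a\le s+u\\
 (1,\varrho,\varrho^{d-1})&\varrho^d&a\le\beta+(s+u-\beta)/d\\
 (1,\varrho,\varrho^d)&\varrho^d&a\le\beta+(s+u)/d
\end{array}
\]
All these conditions hold. Up to a constant, \eqref{lp} extends to $M\le\#\Lambda_{S,R}$.

\emph{Selection of coefficients.} Let $f$ be in the unit ball, and let $N$ be a power of two. Expand $e^{i\Phi}f=\sum c_zg_z$ as in \eqref{gabor}, and put $\tilde c_z=w(z)^nc_z$. Then $\|m\tilde c\|_{\ell^p}\le C$. By \eqref{bessel}, the error from discarding coefficients is bounded by the $\ell^2$ norm of the discarded $\tilde c_z$. Recall that removing the $M$ largest entries of a sequence leaves an $\ell^2$ norm of at most $(M+1)^{-\beta}$ times its $\ell^p$ quasi-norm.

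First discard all terms with $\br\xi>N$. This costs $CN^{-s-u}\le CN^{-a}$.

Next consider a block $\Lambda_{S,R}$ with $S,R\le N$. Keep its $M$ largest coefficients $\tilde c_z$, where $0\le M\le\#\Lambda_{S,R}$ is maximal subject to $\Gamma(S,R,M)\le N$. If anything is discarded, then by \eqref{lp} the error is at most
\[
 Cm_{S,R}^{-1}(M+1)^{-\beta}\le C\,\Gamma(S,R,M+1)^{-a}\le CN^{-a}.
\]

Finally, for each dyadic $R\le N$, consider the points with $\br y>N$ and $R/2<\br\xi\le R$. Keep the $\lfloor N/R^2\rfloor$ largest coefficients. The error is at most
\[
 CN^{-t-u}R^{-s}\max\{1,N/R^2\}^{-\beta}.
\]
This is at most $CN^{-a}$, as one sees by checking $R=1$ and $R=\sqrt N$.

\emph{Construction of the network.} There are $O(\log^2N)$ families, and at most $CN^{2d+1}$ coefficients have been kept. Each has $|\tilde c_z|\le C$. On the blocks, use Proposition~\ref{prop:block} with $\Theta=N^C$. For each remaining atom, use Lemma~\ref{lem:one} with $k=\lceil C(R^2+\log N)\rceil$. With large constants, the sum of the new errors is at most $CN^{-a}$. The total width is at most $CN(\log N)^C$. Relabeling the width proves the upper bound.

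\emph{Comparison of exponents.} If $p=2$, then $\ax=(s+u)/d\ge\vol$. Now let $t\le(s-\beta)_+$. Then $s+u\ge\ang$. The second term of $\ax$ is at least $\vol$ if $t\le s-\beta$, and also if $t=0$ and $s+u\ge2\beta$. In the remaining case, $t=0$ and $s+u<2\beta$, it exceeds $(s+u)/2=\ang$.
\end{proof}

\begin{corollary}[When translations are needed]\label{cor:all}
Assume $t\le(s-\beta)_+$ and $s+u>0$.
\begin{enumerate}
\item[(i)] If $\vol\le\ang$, then $\mathcal E_N(\R^d)\le\mathcal E_N(Y)\le C(\log N)^C\mathcal E_N(\R^d)$.
\item[(ii)] If $\ang<\vol$, then $\mathcal E_N(\R^d)\le CN^{-\varepsilon}\mathcal E_N(Y)$ for some $\varepsilon>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:count}.

For (ii), apply Proposition~\ref{prop:block} with $S=M=1$, and translate the resulting network by $y$. By \eqref{shear}, this multiplies the error by at most $C(Rw(z))^n$. Thus, with all translations, each atom of frequency at most $R$ costs $R$ neurons up to logarithms. We may replace $\Gamma$ by $\min\{\Gamma,MR\}$ in the preceding proof, and keep $\lfloor N/R\rfloor$ terms in each family with $\br y>N$.

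The first change of formula now occurs at $M=S^d$ for $S\ge R$, and at $M=SR^{d-1}$ for $S<R$. In the table, the third row becomes $a\le s+t+u$. There is one new ray, $(\varrho,\varrho,\varrho^d)$, of cost $\varrho^{d+1}$. For the families with $\br y>N$, one checks $R=1$ and $R=N$. We obtain the upper bound with exponent
\[
 \min\Bigl\{\vol,\ \ax,\ \frac{\ang+d(\beta+\ang/d)}{d+1}\Bigr\}.
\]
The first and third terms exceed $\ang$, because $\beta+\ang/d\ge\vol>\ang$. This inequality also forces $\beta>0$, so that $t<s+u$ and $s+u>\ang$. The comparison at the end of the preceding proof then gives $\ax>\ang$. Since $\mathcal E_N(Y)\ge cN^{-\ang}$, part (ii) follows.
\end{proof}

\begin{remark}[Size of the coefficients]
Large coefficients are unavoidable. If $\sum|c_j|\le N^K$, then
\[
 |v(x)|\le CN^Ke^{-(|x|-\rho)^2/2}\qquad(|x|\ge\rho).
\]
For $n=0$, an atom at distance $C_K\sqrt{\log N}$ from the origin shows that the worst-case error of such networks is at least $c_K(\log N)^{-(t+u)/2}$. Our theorems concern best approximation, and they make no claim about numerical stability or training.
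\end{remark}

\section{Summary}

A single Gaussian window suffices for global approximation by phase-adapted networks. In dimensions $d\ge2$, an atom with angular momentum parameter $\ell$ needs about $\ell^2/2$ neurons, even with arbitrary activations. For all isotropic weights, and for tensor weights with $t\le(s-\beta)_+$, this is the only effect of the restriction on the optimal exponent.

We have not determined the exact logarithmic factors, or the rates beyond Theorem~\ref{thm:mc} for $r>2$. The exponent also remains open when $\ax<\min\{\ang,\vol\}$, which requires $p<2$ and $t>(s-\beta)_+$. In that range, the two exponents in Theorem~\ref{thm:main} differ by at most $\beta/d$ when $s+u\ge\beta$.

\end{document}
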